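# HOW OFTEN DOES A BANDIT BASED CLINICAL TRIAL CHANGE THERAPY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a static randomized trial, about half of the patients receive a different therapy from the patient before them. We ask how many such switches occur when the bandit algorithm UCB1 makes the allocation. We prove that if outcomes are noisy, the expected number of switches obeys bounds of the same order as UCB1's regret: $\sum_k\log(N)/\Delta_k$ and $\sqrt{KN\log N}$, for $N$ patients and $K$ therapies. For two identical therapies the number is $(2\kappa+o(1))\sqrt{N\log N}$, where $\kappa$ is given by the ladder heights of a random walk. We also obtain the exact constant for treatment effects of order $\sqrt{\log(N)/N}$. Finally, under the null hypothesis a typical patient belongs to an unbroken run of length of order $N/\log N$, so disclosing slightly more than $\log N$ allocations unblinds almost the whole trial.

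## 1 INTRODUCTION

Take a stochastic multi-armed bandit with $K\ge2$ arms, whose outcomes lie in $[0,1]$ and have means $\mu_1\ge\dots\ge\mu_K$. Write $\Delta_k=\mu_1-\mu_k$. The successive outcomes $Y^k_1,Y^k_2,\dots$ of arm $k$ are i.i.d. and independent of the other arms, and $\bar Y^k_s$ is the average of the first $s$. In round $t$ the player pulls arm $a_t$ and observes $X_t$. After that round, arm $k$ has count $s^k_t$ and empirical mean $\bar X^k_t$. The algorithm UCB1 (Auer et al. 2002) tries each arm once and then, breaking ties by any rule, chooses

$$a_{t+1}\in\arg\max_k U^k_t,\qquad U^k_t=\bar X^k_t+\frac{\lambda_t}{\sqrt{s^k_t}},\qquad \lambda_t=\sqrt{2\log t}.$$

Whenever $\Delta_k>0$, it satisfies

$$E(s^k_N)\le \frac{8\log N}{\Delta_k^2}+1+\frac{\pi^2}{3}.\tag{1}$$

The Bandit Based Ethical Clinical Trial (BBECT) of (Abdulla and Ramprasath 2021) allocates $N$ patients between a new drug and the standard of care by this rule. Following (Bubeck et al. 2011), it recommends the most played arm. That paper compares BBECT with a static trial for power and patient benefit. It also notes that a static trial prevents patients from inferring their therapy, and this is the property we examine for BBECT.

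Call round $t$ a *switch* if $a_{t+1}\ne a_t$, and let $C_N$ be the number of switches $t<N$. A recruiter who always guesses that the last therapy will be repeated is wrong exactly $C_N$ times. With fair coin tosses, $E(C_N)=(N-1)/2$. How large is $C_N$ under UCB1?

Every switch involves an arm $k\ge2$, so $C_N\le2\sum_{k\ge2}s^k_N$. Together with (1), this gives order $\sum_k\log(N)/\Delta_k^2$, and nothing sublinear for nearly equal therapies. Indeed, if both arms always return the same constant, $C_N$ is linear in $N$.

Noise changes the answer. We show that each $s^k_N$ in this bound can be replaced by a multiple of $\sqrt{E(s^k_N)\log N}$. After a literature survey, Section 2 proves this for all $N$ and $K$ (Theorem 1) and finds the exact constant for two arms (Theorem 2). Section 3 compares the predictability of BBECT with that of a static trial, and gives the limit law of the remaining run length (Theorem 3).

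### 1.1 Literature Survey

Work on switching in bandits has mainly proceeded by changing the algorithm so that it plays in blocks. Examples are (Agrawal et al. 1988), the algorithm UCB2 in (Auer et al. 2002), and (Cesa-Bianchi et al. 2013). Such algorithms switch far less often than UCB1. For UCB1 itself, we know of no earlier bound better than the one obtained above from (1).

The counts $s^k_N$ are well understood. Their first-order limits for small gaps are in (Kalvit and Zeevi 2021), a central limit theorem is in (Chen and Lu 2025), and their variability is studied in (Chen and Lu 2026). These results do not describe the order of the pulls. The first assertion of our Lemma 2 is a time-uniform form of the limit in (Kalvit and Zeevi 2021). Measuring a design by how well its allocations can be guessed is due to (Blackwell and Hodges 1957).

We borrow two ideas from probability theory. The first is that an index policy keeps the running minima of the indices level, as in (Mandelbaum 1987). The second is the oscillating random walk of (Kemperman 1974), which the difference of two UCB1 indices resembles over short periods. Stationary laws for the overshoots of ordinary and oscillating walks are studied in (Mijatović and Vysotsky 2020) and (Vysotsky 2024). For UCB1 the step sizes and drift depend on the past. With binary outcomes there is also a lattice effect, which needs a separate argument. The renewal theorems and the Wiener–Hopf factorization used below are in (Feller 1971, Chapters XI, XII and XVIII).

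## 2 ANALYSIS OF BBECT FOR NUMBER OF SWITCHES

The idea of the finite-time bound is as follows. An arm gives way to a better arm only after losing its lead. Its centred outcomes therefore sum to at most about zero over each stretch of play, and to a definitely negative amount if the stretch starts badly. The centred sum over all $n$ of its pulls is only of order $\sqrt n$, which limits the number of stretches.

Fix $k\ge2$, drop the index $k$ from $Y$ and $\mu$, and put

$$n=s^k_N,\qquad W_s=s(\bar Y_s-\mu),\qquad \Xi=\max_{s\le N}|W_s|/\sqrt s .$$

For $1\le s<n$, let $t_s+1$ be the round of pull $s+1$ of arm $k$. Call $s$ a *restart* if some arm $j<k$ is pulled between pulls $s$ and $s+1$ of arm $k$. Let $B_t$ be the event that $|\bar Y^j_s-\mu_j|>0.9\lambda_t/\sqrt s$ for some arm $j$ and some $s\le t$. Hoeffding's inequality gives $P(B_t)\le2Kt^{-2.24}$.

**Lemma 1** If $s<s'$ are consecutive restarts, then $(\mu-Y_{s+1})^+\le 2e_s-(W_{s'}-W_s)$, where

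$$e_s=(\lambda_N+2\Xi)(\sqrt{s'}-\sqrt s)+19\sqrt n\,(\lambda_{t_{s'}}-\lambda_{t_s})+t_s\,I\{B_{t_s}\}.$$

*Proof.* Put $g=s\,(U^k_{t_s}-\max_{j<k}U^j_{t_s})\ge0$. Let $t'+1$ be the first round after $t_s$ in which an arm $j<k$ is pulled. Then $s^k_{t'}=s'$ and $t'<t_{s'}$. Arm $j$ has the same empirical mean and the same count, say $m$, at $t_s$ and at $t'$. From $U^k_{t'}\le U^j_{t'}$ we obtain

$$g+s(\bar Y_{s'}-\bar Y_s)\le\lambda_N(\sqrt{s'}-\sqrt s)+\frac{s}{\sqrt m}(\lambda_{t'}-\lambda_{t_s}).\tag{2}$$

If $m\ge s/361$, then $s/\sqrt m\le19\sqrt n$. Suppose instead that $m<s/361$. Then $B_{t_s}$ occurs, since otherwise $U^k_{t_s}\ge U^j_{t_s}$ and $\mu_j\ge\mu_k$ would give $1.9/\sqrt s\ge0.1/\sqrt m$. Also $g\le s\bar Y_s$, because arm $j$ has the larger exploration term. Hence the left side of (2) is at most $s\le t_s$.

Now $W_{s'}-W_s=s(\bar Y_{s'}-\bar Y_s)+(s'-s)(\bar Y_{s'}-\mu)$, and the last term is at most $2\Xi(\sqrt{s'}-\sqrt s)$. So in both cases

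$$g+W_{s'}-W_s\le e_s.\tag{3}$$

If $s'=s+1$, then (3) gives $(Y_{s+1}-\mu)^+\le e_s$. Subtracting $Y_{s+1}-\mu=W_{s'}-W_s$ proves the claim.

If $s'>s+1$, no arm $j<k$ is pulled between $t_s$ and $t_{s+1}$, so $U^k_{t_{s+1}}\ge U^k_{t_s}-g/s$. Since $s(\bar Y_s-\bar Y_{s+1})=\bar Y_{s+1}-Y_{s+1}$, this yields

$$\mu-Y_{s+1}\le g+\sqrt n\,(\lambda_{t_{s+1}}-\lambda_{t_s})+\Xi/\sqrt{s+1}\le g+e_s .$$

The right side is nonnegative, and (3) completes the proof. □

**Theorem 1** Suppose $\gamma=\min_{k\ge2}E|Y^k_1-\mu_k|>0$. For all $N\ge K$,

$$E(C_N)\le\frac{430}{\gamma}\sum_{k=2}^K\sqrt{E(s^k_N)\log N}\le\frac{430}{\gamma}\min\Big\{\sum_{k=2}^K\frac{4\log N}{\Delta_k},\ \sqrt{KN\log N}\Big\}.$$

*Proof.* Let $\rho_k$ be the number of restarts of arm $k$. Charge each switch to the higher-numbered of its two arms. Arm $k$ is charged at most twice per restart, once before its first pull and once after its last. Thus $C_N\le\sum_{k\ge2}(2\rho_k+2)$.

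Sum Lemma 1 over the restarts, bounding the term of the last restart by 1. The sums telescope to give

$$\sum_{s\text{ restart}}(\mu-Y_{s+1})^+\le1+(40\lambda_N+6\Xi)\sqrt n+2b_k,\qquad b_k=\sum_{t=K}^{N-1}t\,I\{B_t,\ a_{t+1}=k\}.\tag{4}$$

Whether $s$ is a restart is known before $Y_{s+1}$ is observed. So the left side has expectation at least $\gamma E(\rho_k)/2$.

From $P(\Xi^2>x)\le2Ne^{-2x}$ we get $E(\Xi^2)\le(1+\log 2N)/2\le\lambda_N^2$. Further, $\sum_kE(b_k)\le2K\sum_{t\ge2}t^{-1.24}\le17(K-1)$. The Cauchy–Schwarz inequality and $\gamma\le1/2$ now give

$$E(C_N)\le\frac1\gamma\sum_{k\ge2}\Big(141+184\sqrt{2E(s^k_N)\log N}\Big).$$

The first inequality of the theorem follows since $E(s^k_N)\log N\ge\log2$. For the second, (1) gives $E(s^k_N)\le16\log(N)/\Delta_k^2$, and the counts sum to $N$. □

Thus, for $\gamma$ bounded away from zero, charging a unit cost per switch leaves the order of both standard regret bounds of UCB1 unchanged.

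We next find the exact constant, and take $K=2$ from here on. Arm 2 has a fixed nondegenerate law $F$, with mean $\mu$, variance $\sigma^2$ and mean absolute deviation $\gamma$. Arm 1 has mean $\mu+\Delta$, where $\Delta=\theta\lambda_N/\sqrt N$ for a fixed $\theta\ge0$. Its law is within total variation distance $O(\Delta)$ of $F$. This covers binary outcomes, and $\theta=0$ is the null hypothesis that both laws equal $F$.

Let $H\in(0,1]$ be the first strictly positive value of the random walk with steps $\mu-Y$, $Y\sim F$. This is its *ladder height*. Let $H'$ be an independent copy. For $u>0$, define $x_1(u),x_2(u)$ by

$$x_1+x_2=u,\qquad x_2^{-1/2}-x_1^{-1/2}=\theta .$$

We let the algorithm continue to round $2N$. Put $G_t=|U^1_t-U^2_t|$ and $L_t=\min_kU^k_t$. If $l$ is the arm not pulled in round $t\ge3$, then $L_{t-1}=U^l_{t-1}$, and so

$$L_t-L_{t-1}=\frac{\lambda_t-\lambda_{t-1}}{\sqrt{s^l_t}}-G_t\,I\{t\text{ is a switch}\}.\tag{5}$$

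Identity (5) determines the total of the gaps $G_t$ at switches. We then have to find their average size.

**Lemma 2** In probability, $\max_{t\le2N}|s^k_t/N-x_k(t/N)|\to0$. For $0<u<v\le1$,

$$\frac1{\lambda_N\sqrt N}\sum_{\text{switches }t\in(uN,vN]}NG_t\ \to\ x_2(u)^{-1/2}-x_2(v)^{-1/2}=\int_u^v\frac{dw}{2(x_1^{3/2}+x_2^{3/2})}.\tag{6}$$

*Proof.* Apply the maximal Hoeffding inequality on dyadic ranges of $s$. With probability $1-O(e^{-\lambda_N}\log N)$,

$$\sqrt s\,|\bar Y^k_s-\mu_k|\le\sqrt{\lambda_N}\quad\text{for }k=1,2\text{ and all }s\le2N.\tag{7}$$

On this event, $U^k_t=\mu_k+(1+o(1))\lambda_N/\sqrt{s^k_t}$ uniformly for $t$ of order $N$.

Suppose $s^k_t\ge N(x_k(t/N)+\delta)$ for a fixed $\delta>0$. When arm $k$ was last chosen, its count was $s^k_t-1$, and the other arm $l$ had count at most $N(x_l(t/N)-\delta)$. By the definition of $x_1,x_2$, arm $l$ then had the larger index if $N$ is large. This is a contradiction. As the counts sum to $t$, the first assertion follows.

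Consequently $L_t=\mu+\lambda_NN^{-1/2}(x_2(t/N)^{-1/2}+o(1))$. The positive terms in (5) sum to $O(N^{-1/2}/\lambda_N)$ over $(uN,vN]$, which gives the limit. The integral form follows by differentiating the equations for $x_1,x_2$. □

For $y=(y_1,y_2)$ put

$$R(y)=\frac{2E\min(y_2H,\,y_1H')}{(EH)^2},\qquad\Lambda=\log N,\qquad\eta=N^{-1/4}.$$

Write $\|\cdot\|$ for the distance to the nearest integer. The next two lemmas concern sequences $y=y(N)$ for which

$$\Lambda\,\|h\,y_2/y_1\|\to\infty\quad\text{for every integer }h\ge1.\tag{8}$$

**Lemma 3** Let $\mathcal R^1,\mathcal R^2$ be independent renewal sets starting at 0, with increments distributed as $H$. Let $\mathcal L^k=v_k+\mathcal R^k/y_k$, where the $v_k$ are bounded, $y_k\in[c,1]$ for a fixed $c>0$, and (8) holds. Let $A$ count the pairs of consecutive points $w<w'$ of $\mathcal L^1$, with $w\le\Lambda$, for which $(w,w')$ meets $\mathcal L^2$. Call a point of $\mathcal L^1$ *close* if it is within $3\eta$ of $\mathcal L^2$. Then $2E(A)=R(y)\Lambda+o(\Lambda)$, and the expected number of close points below $\Lambda$ is $o(\Lambda)$.

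*Proof.* Put $r=y_2/y_1$, $\psi(z,b)=P\{\mathcal R^2\text{ meets }(z,z+b)\}$ and $\Psi(b)=E\min(H,b)/EH$. If $\nu$ is the intensity measure of $\mathcal L^1$, then

$$E(A)=\int_{w\le\Lambda}E\,\psi\big(y_2(w-v_2),\,rH\big)\,\nu(dw),\qquad \nu(-\infty,\Lambda]\sim\frac{y_1\Lambda}{EH}.$$

We claim that the $\nu$-average of $\psi(y_2(w-v_2),b)$ over $w\le\Lambda$ is $\Psi(b)+o(1)$, uniformly in $b$. If $H$ is non-arithmetic, this follows from the renewal theorem, by which $\psi(z,b)\to\Psi(b)$ uniformly in $b$ as $z\to\infty$.

If $H$ has span $d$, the renewal theorem instead gives

$$\psi(z,b)-\Psi\big(d\cdot\#(d\mathbb Z\cap(z,z+b))\big)\to0 .$$

The subtracted term is a step function of $z$ modulo $d$, with at most two discontinuities. Its average is $\Psi(b)$, because $\Psi$ is linear between multiples of $d$. The masses of $\nu$ at $w=v_1+jd/y_1$ tend to $d/EH$, and the corresponding values of $z$ form a progression with difference $rd$. By (8) and Weyl's criterion, these values become equidistributed modulo $d$, uniformly over arcs. This proves the claim.

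Hence $E(A)=y_1\Lambda\,E\Psi(rH)/EH+o(\Lambda)=R(y)\Lambda/2+o(\Lambda)$. The same claim, applied to windows of length $8\eta$ centred at $z$, bounds the number of close points. □

Fix $\varepsilon\in(0,1)$ and put $c=x_2(\varepsilon)/2$. Call round $t\in[\varepsilon N,N]$ *regular* if $y_k=s^k_t/N\ge c$ and $|\bar X^k_t-\mu|\le N^{-1/3}$ for both arms. By Lemma 2 and (7), all these rounds are regular with probability tending to 1. From a regular round onwards, each index changes by $O(1/N)$ per round, so $NG_t=O(1)$ at switches.

A *block* begins at a regular switch. It collects successive switches until their values $NG_t$ total at least $\Lambda$. It is cut short if it reaches $\lceil3\Lambda/EH\rceil$ switches or round $2N$. Let $J$ be its number of switches and $Q$ its total of $NG_t$. Both are $O(\Lambda)$.

**Lemma 4** Given any sequence of histories ending in a regular switch and satisfying (8), the block beginning there has $E(J)=R(y)\Lambda+o(\Lambda)$ and $E(Q)=\Lambda+o(\Lambda)$.

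*Proof.* Let the block begin at $t$, and ignore the cutting for now. Define

$$V^k(i)=N(L_t-U^k_t)+\frac1{y_k}\sum_{h=1}^i\big(\mu-Y^k_{s^k_t+h}\big).$$

The next $O(\Lambda^3)$ outcomes of arm 1 can be coupled to outcomes from $F$ with failure probability $o(1)$. We may therefore take both walks to be driven by $F$. Their sets of record values, including the starting points, are then sets $\mathcal L^1,\mathcal L^2$ as in Lemma 3.

For $0\le t'-t=O(\Lambda^3)$, expanding the index gives

$$N(L_t-U^k_{t'})=V^k(s^k_{t'}-s^k_t)+O(\Lambda^3N^{-1/3}).$$

The error is below $\eta$ for large $N$. By (5), $NL$ rises by less than $\eta$ in total over this period. The block therefore ends no later than the round in which either walk exceeds $\Lambda+1$. Each walk does so within $\Lambda^3$ steps with probability tending to 1, and we work on that event. When the block ends, both walks have records $\Lambda+O(1)$.

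The same estimates give the following property in each round of the block.

> (P) The walk of the arm that is *not* chosen next is at most $3\eta$ below the larger of the two current records.

We compare the switches from arm 1 to arm 2 with the intervals counted by $A$.

First let $w<w'$ be consecutive records of $V^1$, and suppose $z\in\mathcal L^2$ lies in $(w+3\eta,w'-3\eta)$. By (P), $V^2$ cannot move on from $z$ before $V^1$ reaches $w'$. So $V^2\le z$ when $V^1$ steps to $w'$, and (P) forces a switch.

Conversely, consider a switch from arm 1 to arm 2 after round $t$. Let $w$ and $z$ be the records of $V^1$ and $V^2$ just before the step that causes it. Applying (P) before and after that step gives $z\ge w-3\eta$ and $V^1\ge\max(w,z)-3\eta$. There are two cases.

- The step sets a new record $w'$. Then $(w,w')$ meets $\mathcal L^2$ or has a close endpoint.
- The step sets no record. Then $w$ is close and $V^1\in[w-3\eta,w]$.

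Each visit of $V^1$ to $[w-3\eta,w]$ is followed by a new record with probability at least $P(\mu-Y>3\eta)$, which is bounded below. Given $\mathcal L^2$ and the path up to $w$, the expected number of switches of the second kind at $w$ is therefore bounded.

Lemma 3 now shows that close points account for $o_P(\Lambda)$ switches. The expected number of records within $O(1)$ of $\Lambda$ is bounded. Since switches alternate in direction, $J=2A+o_P(\Lambda)$ and $Q=\Lambda+O(1)$.

Finally, $A$ is at most the number of points of $\mathcal L^1$ up to $\Lambda$. That number is $(y_1/EH+o_P(1))\Lambda$ and has second moment $O(\Lambda^2)$. So the block is cut with probability $o(1)$, and we may take expectations. □

**Theorem 2** As $N\to\infty$, in probability and in $L^1$,

$$\frac{C_N}{\sqrt{2N\log N}}\to c_F(\theta)=\frac1{(EH)^2}\int_0^1\frac{E\min\big(x_2(u)H,\ x_1(u)H'\big)}{x_1(u)^{3/2}+x_2(u)^{3/2}}\,du .$$

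The function $c_F$ is strictly decreasing. Under the null hypothesis,

$$\frac{C_N}{\sqrt{N\log N}}\to2\kappa,\qquad\kappa=\frac{E\min(H,H')}{(EH)^2}.$$

*Proof.* Write $m_N=\lambda_N\sqrt N$, and divide $(\varepsilon N,N]$ into $M$ equal cells.

*A crude bound.* Let $\xi_t$ be the change during round $t$ in the index of arm $a_t$ minus the other index. Then $G_t=|G_{t-1}+\xi_t|$, and

$$G_t+G_{t+1}I\{t+1\text{ is a switch}\}\ge(-\xi_{t+1})^+ .$$

At a regular round, $N(-\xi_{t+1})^+$ is bounded and has conditional mean at least $\gamma/3$ for large $N$. Sum this inequality over the regular switches of a cell. The martingale error has second moment $O(E(C_N))$, so it is $o_P(m_N)$. By (6), with probability tending to 1, each cell has $O(m_N/M)$ switches and a total of $NG_t$ that is $O(m_N/M)$. The constants do not depend on $M$.

*Resonant switches.* Fix $\delta>0$. There is an $h_0$ such that, for large $N$,

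$$\big|E\big(J-R(y)Q\mid\text{history}\big)\big|\le\delta\Lambda\tag{9}$$

at every regular switch with $\Lambda\|hy_2/y_1\|\ge h_0$ for all $h\le h_0$. Otherwise a sequence of counterexamples would contradict Lemma 4. Call the other regular switches *resonant*. We claim that the expected fraction of cells containing one tends to 0 when $N\to\infty$ and then $M\to\infty$.

If $\theta>0$, the ratio $x_2/x_1=(1-\theta\sqrt{x_2})^2$ is strictly decreasing in $u$. By Lemma 2, resonance is confined to shrinking neighbourhoods of finitely many $u$.

If $\theta=0$, then $y_2/y_1\to1$, so resonance requires $|s^1_t-s^2_t|=O(N/\log N)$. Since $G_t=O(1/N)$ at a switch, this forces $\sqrt N(\bar X^1_t-\bar X^2_t)=o(1)$. By Donsker's theorem and Lemma 2, this process, at $t=\lfloor uN\rfloor$, converges weakly on $[\varepsilon,1]$ to $2\sigma B(u)/u$, where $B$ is a standard Brownian motion. The probability that $B$ has a zero in a given cell tends to 0 uniformly as $M\to\infty$. The claim follows.

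*Summation.* Divide the switches in $(\varepsilon N,N]$ into successive blocks. By the crude bound there are $O(m_N/\Lambda)$ blocks with probability tending to 1. Blocks crossing a cell boundary contribute $O(M\Lambda)$. By the claim, blocks beginning at resonant switches contribute $o_P(m_N)$ to both $\sum J$ and $\sum Q$.

For the other blocks, use (9). The martingale error has increments $O(\Lambda)$, so it is $O_P(\sqrt{m_N\Lambda})$. As $\delta$ is arbitrary, $\sum J=\sum R(y)Q+o_P(m_N)$. Lemma 2 and the continuity of $R$ give

$$\frac1{m_N}\sum J\to\int_\varepsilon^1\frac{R(x_1,x_2)}{2(x_1^{3/2}+x_2^{3/2})}\,du .$$

By Theorem 1, the first $\varepsilon N$ rounds contribute $O(\sqrt\varepsilon\,m_N)$ in expectation. Letting $\varepsilon\to0$ proves convergence in probability.

The left side of (4) equals $\gamma\rho_2/2$ plus a martingale with second moment at most $N$. After division by $m_N$, its right side is the sum of a term bounded in $L^2$ and a term tending to 0 in $L^1$. Hence $C_N/m_N$ is uniformly integrable.

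On the segment $x_1+x_2=u$, the numerator in $c_F$ is symmetric and concave, and the denominator is symmetric and strictly convex. Since $x_1-x_2$ increases with $\theta$, the function $c_F$ strictly decreases. Setting $x_1=x_2=u/2$ gives $c_F(0)=\sqrt2\,\kappa$. □

Since $2\kappa x_2\le R(x_1,x_2)\le2x_2/EH$, the limit of $C_N/\sqrt{2s^2_N\log N}$ lies between $2\kappa$ and $2/EH$ for every $\theta$. The order in Theorem 1 is therefore attained throughout this range.

We illustrate the calculation of $\kappa$ in two cases. First suppose $F$ is symmetric about its mean, and let $\phi$ and $\chi$ be the characteristic functions of $\mu-Y$ and $H$. The Wiener–Hopf factorization reads $1-\phi=c_0|1-\chi|^2$ for a constant $c_0$. Expanding at 0 gives $c_0(EH)^2=\sigma^2/2$. By Plancherel's theorem,

$$E\min(H,H')=\int_0^\infty P(H>x)^2dx=\frac1{2\pi c_0}\int_{\mathbb R}\frac{1-\phi(\omega)}{\omega^2}\,d\omega=\frac{\gamma}{2c_0}.$$

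Hence $\kappa=\gamma/\sigma^2$. The mean absolute deviation plays the same role in the count of sign changes of an ordinary random walk (Chung 1950).

Next take binary outcomes with success probability $p=\ell/m$ in lowest terms. The polynomial $1-E(z^{mH})$ is the Wiener–Hopf factor with no zeros inside the unit disc. With $q_j=P(mH>j)$, it follows that

$$\sum_{j\ge0}q_jz^j=\prod_i\Big(1-\frac z{z_i}\Big),\qquad\kappa=\frac{m\sum_jq_j^2}{(\sum_jq_j)^2},$$

where the $z_i$ are the roots of $(m-\ell)z^m-mz^{m-\ell}+\ell$ with $|z_i|>1$. This gives $\kappa=1/p$ for $p=1/m$, and $\kappa=2(1+p)/(3p)$ for $p=1-1/m$. As $\gamma=2p(1-p)$, the first family shows that the factor $1/\gamma$ in Theorem 1 cannot be improved in order.

Table 1: The constant $\kappa$ for binary outcomes

| $p$ | 0.1 | 0.2 | 1/3 | 0.4 | 0.5 | 0.6 | 2/3 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|---|---|
| $\kappa$ | 10 | 5 | 3 | 2.57 | 2 | 1.83 | 1.67 | 1.5 | 1.41 |

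## 3 BBECT COMPARED TO STATIC TRIALS FOR PREDICTABILITY

Under the null hypothesis, both BBECT and a static trial give each therapy about half of the patients. With fair coin tosses, every guessing strategy is wrong half of the time. Under BBECT, a recruiter who sees everything can simply compute the next allocation. So consider one who must guess $a_{t+1}$ without seeing $X_t$.

**Corollary 1** Let both arms have binary outcomes with success probability $p\in(0,1)$. Guessing $a_{t+1}=a_t$ produces $(2\kappa+o(1))\sqrt{N\log N}$ errors in expectation. Any strategy based on $a_1,\dots,a_t$ and $X_1,\dots,X_{t-1}$ produces at least $\min\{1,p/(1-p)\}-o(1)$ times as many. In particular, repeating the last allocation is asymptotically optimal for $p\ge1/2$.

*Proof.* The first statement is Theorem 2. Let $\pi_t$ be the conditional probability of a switch at $t$, given the recruiter's information. If round $t-1$ is regular, a success makes $\xi_t>0$, so $\pi_t\le1-p$. The probability of an error is then at least

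$$\min(\pi_t,1-\pi_t)\ge\pi_t\min\{1,p/(1-p)\}.$$

By Theorem 1 and uniform integrability, the remaining rounds contain $(O(\sqrt\varepsilon)+o(1))\sqrt{N\log N}$ switches in expectation. Sum over $t$ and let $\varepsilon\to0$. □

By Theorem 2, the average run on one therapy has length of order $\sqrt{N/\log N}$. Most patients, however, belong to much longer runs. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 3** Let both arms have law $F$, and put $T=\sigma^2N/\log N$. For every $v>0$,

$$P\big(a_{N+1}=\dots=a_{N+\lfloor vT\rfloor}\big)\to2(1+v)\big(1-\Phi(\sqrt v)\big)-2\sqrt v\,\varphi(\sqrt v).$$

*Proof.* Let $S_t=\sum_{3\le h\le t}\xi_h$. Round $t$ is a switch if $G_{t-1}+\xi_t<0$, and only if $G_{t-1}+\xi_t\le0$. So $G_t-S_t$ is nondecreasing and changes only at switches. By Lemma 2, with probability tending to 1 there is a switch in $[N/2,N]$, and $G_t=O(1/N)$ at all such switches. Hence

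$$G_N=\max_{N/2\le t\le N}(S_N-S_t)+O(1/N).\tag{10}$$

On the event (7), uniformly for $N/2\le t\le2N$,

$$\xi_t=\frac{X_t-\mu}{s}-(1+o(1))\frac{\lambda_N}{2s^{3/2}},\qquad s=s^{a_t}_t=(1+o(1))\frac t2 .$$

Here $s$ is known before $X_t$ is observed. Measure time from $N$ in units of $T$, and measure $S-S_N$ in units of $2\sigma^2/\sqrt{N\log N}$. By the martingale invariance principle, the rescaled process converges on compact intervals to $B(w)-w$, where $B$ is a two-sided standard Brownian motion.

Where $2^jMT\le N-t\le2^{j+1}MT$, the rescaled drift of $S_N-S_t$ is at most $-2^{j-1}M$. The martingale part over this range has variance $O(2^jM)$. Kolmogorov's inequality, summed over $j\ge0$, shows that rounds $t\le N-MT$ affect the maximum in (10) with probability $O(1/M)+o(1)$.

The rescaled $G_N$ therefore converges to $\sup_{w\le0}(w-B(w))$. This is exponential with rate 2 and independent of the future of $B$. The run ends when $G_N+S_t-S_N$ crosses zero. Using the first-passage density of Brownian motion with drift, the required limit is

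$$\int_v^\infty\!\!\int_0^\infty2e^{-2x}\,\frac{x\,e^{-(x-w)^2/(2w)}}{\sqrt{2\pi w^3}}\,dx\,dw=2\int_{\sqrt v}^\infty(z-\sqrt v)^2\varphi(z)\,dz,$$

by the substitution $z=(x+w)/\sqrt w$. The last expression equals the stated formula. □

The limit is about 0.85 at $v=0.01$, 0.42 at $v=0.25$ and 0.15 at $v=1$. It tends to 1 as $v\to0$.

Now suppose that the therapies of $m$ equally spaced patients are disclosed, where $m/\log N\to\infty$. Guess that every other patient received the most recently disclosed therapy. Apply Theorem 3 at the disclosed rounds beyond $\varepsilon N$, and let $\varepsilon\to0$. Under the null hypothesis, the expected fraction of wrong guesses tends to 0. With fair coin tosses, the same disclosures say nothing about the other patients.

## 4 FUTURE DIRECTIONS

The constant 430 has not been optimized, and Theorem 1 gives no useful numerical bound for trials of a few hundred patients. Theorems 2 and 3 are limits without rates, and we have not run simulations. Their accuracy at such sizes remains to be assessed. The exact constant for $K\ge3$ also remains to be found. It would further be useful to know how much deliberate randomization BBECT needs for concealment, and what that costs in patients given the inferior therapy.
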